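# Distributions of Multi-Terminal Conductances: First-Order Transitions and Uncomputable Rate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large deviations of linear combinations of the conductances of a chaotic cavity with several ideal leads and broken time-reversal symmetry. With six leads we find a first-order phase transition. With more leads, the free energy reproduces that of any unitary multi-matrix model with real coefficients, up to an additive constant and any prescribed error at large $N$. Consequently, there is a fixed bound on the number of leads within which no algorithm can approximate the rate function from the lead widths and the coefficients. The mechanism is a fluctuation-induced interaction between weakly connected groups of leads, whose sign can be reversed.

---

Transport measurements on a quantum dot often involve more than two contacts. Consider a cavity with $k$ ideal leads, where lead $a$ carries $w_aN$ channels and the widths $w_a$ are positive integers. Its unitary scattering matrix $S$ has blocks $S_{ab}$. The linear response is determined by the numbers $G_{ab}=\mathrm{Tr}(S_{ab}S_{ab}^\dagger)$ [1], all of which we call conductances. For chaotic dynamics without time-reversal symmetry ($\beta=2$), random matrix theory takes $S$ to be Haar distributed [2]. We assume this throughout and denote the average by $\langle\cdot\rangle$.

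For two equal leads, Vivo, Majumdar and Bohigas [3] obtained the large deviations of the conductance $G$ from a Coulomb gas. They found a Gaussian region $N/4\le G\le 3N/4$ bounded by third-order transitions. The joint law of conductance and shot noise has transitions of the same order [4], as do many related problems [5]. For more leads, quantities such as the average current correlations are known [6], but the tails are much less understood. For an observable $\mathcal G=\sum_{ab}c_{ab}G_{ab}$, define

$$
F_N(w,c)=\frac{\ln\langle e^{N\mathcal G}\rangle}{N^2},\qquad
\Psi(x)=\liminf_{N\to\infty}\Big[-\frac{\ln \mathrm{Prob}(\mathcal G\ge Nx)}{N^2}\Big]. \tag{1}
$$

If $c$ has rank one up to row and column constants, as it always does for two leads, $F_N$ is given by a Harish-Chandra–Itzykson–Zuber integral, whose limit is known [7]. For small $c$ the limit is given by a convergent series [8]. The range of $\mathcal G$ is always elementary. Its upper end is $Nx_{\max}$, where $x_{\max}$ is the maximum of $\sum c_{ab}g_{ab}$ over nonnegative matrices $g$ with row and column sums $w_a$. This value is attained at a permutation matrix, and $\Psi(x)$ is finite for $x<x_{\max}$.

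In this Letter we show that neither the weakness of the transitions nor the solvability found in [3] extends to general multi-terminal cavities.

**Theorem 1.** *Take six leads of $N$ channels and let $\Delta=(G_{11}+G_{22}-G_{12}-G_{21})/2N$. For every $0<\gamma<1/2$ there are $c$ and $\kappa>0$ such that, in the ensemble weighted by $e^{N\mathcal G}$, the law of $\Delta$ is symmetric and $\mathrm{Prob}(|\Delta|\le\gamma)\le e^{-\kappa N^2}$ for large $N$. Hence the slope of every limit point of $h\mapsto N^{-2}\ln\langle e^{N\mathcal G+hN^2\Delta}\rangle$ jumps by at least $2\gamma$ at $h=0$.*

For the main result, let $W_1,\dots,W_J$ be words in $U_1,\dots,U_m\in U(N)$ and their inverses. For real $v_j$ put

$$
V=\sum_j v_j\,\mathrm{Re}\,\mathrm{Tr}\,W_j,\qquad F_N(V)=\frac1{N^2}\ln\int e^{NV}\,dU_1\cdots dU_m .
$$

**Theorem 2.** *For each list of words there is a number $k$ with the following property. For all real $v_j$ and $\delta>0$ there are a cavity with at most $k$ leads, coefficients $c$ and a constant $C$ such that*

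$$
\limsup_{N\to\infty}\big|F_N(w,c)-C-F_N(V)\big|\le\delta. \tag{2}
$$

*For rational $v_j$ and $\delta$, an algorithm produces the widths $w$ and rational $c$ and $C$.*

**Theorem 3.** *There is a number $k_0$ for which no algorithm does the following: given the widths of at most $k_0$ leads, rational $c$ and an integer $x<x_{\max}$, return $\Psi(x)$ with error at most $1$. The same holds for $\limsup_N F_N(w,c)$.*

Theorem 3 uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [9], which is known to make the maximization of general trace polynomials uncomputable [10]. For conductances, however, maximization is a linear program. The difficulty must therefore come from entropy, and the main step below is to generate from it a shot-noise term of either sign.

We first show how weakly connected groups of leads interact. The idea of inducing an action by integrating out massive modes comes from lattice gauge theory [11].

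Write $\|\cdot\|$ for the Hilbert–Schmidt norm. Call a real function $\Phi$ *$L$-regular* if its Lipschitz constant is at most $LN^{3/2}$. For example, $N\mathcal G$ is regular with $L$ independent of $N$. We repeatedly use

$$
LN^{3/2}y\le\theta\lambda Ny^2+\frac{L^2N^2}{4\theta\lambda}\qquad(\theta,\lambda>0). \tag{3}
$$

Divide the leads into two groups with $n_1$ and $n_2$ channels, so that $S=\begin{pmatrix}r&t'\\ t&r'\end{pmatrix}$. A *lead matrix* is a real diagonal matrix, constant on each lead, with entries in $[-1,1]$. Choose lead matrices $A,B$ for the first group and $A',B'$ for the second, and let $0<\eta<1/2$. Then

$$
E=\mathrm{Tr}(t't'^\dagger)+\eta\,\mathrm{Tr}(At'B't'^\dagger)+\eta\,\mathrm{Tr}(A'tBt^\dagger) \tag{4}
$$

is a linear combination of conductances. For $U\in U(n_1)$ and $U'\in U(n_2)$, put $\tilde A=U^\dagger AU$ and $\tilde A'=U'^\dagger A'U'$. Define operators on $n_1\times n_2$ matrices, and an interaction $D$, by

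$$
\mathcal AX=\tilde AXB',\qquad \mathcal BX=BX\tilde A',\qquad
D(U,U')=-\ln\det[1+\eta(\mathcal A+\mathcal B)]. \tag{5}
$$

Both $\mathcal A$ and $\mathcal B$ are self-adjoint contractions. The variation of $D$ is at most $\eta/(1-2\eta)$ times that of $\mathcal A+\mathcal B$ in trace norm. Its Lipschitz constant in $U'$ is therefore at most

$$
2\eta\, n_1\sqrt{n_2}/(1-2\eta), \tag{6}
$$

and the same holds in $U$ with $n_1,n_2$ exchanged.

**Lemma 1.** *Fix the widths, $\eta$, $L$ and $\delta>0$. For all $p$ above a computable threshold, and then all large $N$, every $L$-regular $\Phi$ satisfies*

$$
\Big|\ln\langle e^{\Phi-pNE}\rangle-C_pN^2-\ln\int e^{\Phi(U\oplus U')+D(U,U')}dU\,dU'\Big|\le\delta N^2,
$$

*where $C_p=\int_0^{n_1/N}\int_0^{n_2/N}\ln[(x+y)/p]\,dy\,dx$.*

*Proof.* Let $U,U'$ be the unitary polar factors of $r,r'$. Unitarity gives

$$
S=\begin{pmatrix}U&0\\0&U'\end{pmatrix}
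\begin{pmatrix}\sqrt{1-XX^\dagger}&X\\-X^\dagger&\sqrt{1-X^\dagger X}\end{pmatrix}.
$$

By invariance, $U,U',X$ are independent, the first two are Haar distributed, and the law of $X$ is bi-unitarily invariant. The transmission eigenvalues have density proportional to $\prod_{i<j}(T_i-T_j)^2\prod_iT_i^{|n_1-n_2|}$ [2]. This says that $X$ is uniform on the ball $\|X\|_{\rm op}\le1$, whose volume is [12]

$$
\pi^{n_1n_2}\prod_{j=0}^{n_1-1}\frac{j!}{(n_2+j)!}. \tag{7}
$$

In these variables $E$ is exactly quadratic:

$$
E=\mathrm{Tr}\,X^\dagger[1+\eta(\mathcal A+\mathcal B)]X\ge(1-2\eta)\|X\|^2 .
$$

Since $\|S-U\oplus U'\|\le2\|X\|$, inequality (3) gives, for $0<\theta<1$,

$$
|\Phi(S)-\Phi(U\oplus U')|\le\theta pNE+\frac{L^2N^2}{\theta p(1-2\eta)} .
$$

It remains to integrate $e^{-(1\pm\theta)pNE}$ over the ball. The integral over all $X$ equals $[\pi/((1\pm\theta)pN)]^{n_1n_2}e^D$, which gives the upper bound.

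For the lower bound, the Gaussian matrix $X$ has covariance at most $[(1-2\eta)pN]^{-1}$. Adding an independent Gaussian makes the covariance equal to this scalar and can only increase the mean operator norm. That mean is thus at most $2(\sqrt{n_1}+\sqrt{n_2})/\sqrt{(1-2\eta)pN}$. For large $p$ the ball therefore has Gaussian probability at least $1/2$.

Division by (7) produces a Riemann sum for $C_p$. Choose $\theta$ small and then $p$ large. ∎

When the groups are pairs of leads, Lemma 1 yields interacting Coulomb gases.

*Proof of Theorem 1.* Form the pairs $\{1,2\},\{3,4\},\{5,6\}$, and let $\sigma=\mathrm{diag}(1,-1)$ on a pair. Put $\zeta=4/5$ and $\eta=\sqrt\zeta/(1+\zeta)$. Let $E$ be (4) for the groups $\{1,2,3,4\}$ and $\{5,6\}$, with $A=B=\sigma\oplus0$ and $A'=B'=\sigma$. Let $E'$ be the same expression in the blocks joining $\{1,2\}$ and $\{3,4\}$, with all four lead matrices equal to $\sigma$. Take $\mathcal G=-pE-p'E'$.

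Exchange block rows $1,2$, block columns $3,4$, and block columns $5,6$. This preserves $\mathcal G$ and Haar measure and reverses $\Delta$, so the law of $\Delta$ is symmetric.

Apply Lemma 1 twice, choosing $p'$ large and then $p$ large. This is allowed because $D$ is regular by (6). Up to an arbitrarily small error in the free energy, we obtain three independent two-lead cavities with the additional weight $e^{D(U,U')+D(U,U'')}$. The same holds after inserting the factor $\exp[-2N^2(|\Delta|-\gamma)_+]$.

In the first cavity write $T_i=\sin^2(\varphi_i/2)$ with $\varphi_i\in[0,\pi]$, and set $m_l=N^{-1}\sum_i\cos l\varphi_i$. Then $\Delta=m_1$. Define $m_l',m_l''$ likewise. Each empirical measure obeys a large deviation principle at speed $N^2$, whose rate is the logarithmic energy minus its minimum [13]. The Fourier series of $\ln|\cos\varphi-\cos\varphi'|$ identifies this rate as $2\sum_{l\ge1}m_l^2/l$.

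Here $\mathcal A,\mathcal B$ are traceless involutions, so odd powers of their sum are traceless. Their product has eigenvalues $e^{i\psi}$ with $\psi=\pm\varphi_i\pm\varphi_j'$. Thus

$$
D(U,U')=-\frac12\sum_\psi\ln\frac{|1-\zeta e^{i\psi}|^2}{(1+\zeta)^2}
=\text{const}+4N^2\sum_{l\ge1}\frac{\zeta^l}{l}m_lm_l'.
$$

The total action is therefore

$$
I=\sum_{l\ge1}\frac2l\Big[(1-2\zeta^{2l})m_l^2+(m_l'-\zeta^lm_l)^2+(m_l''-\zeta^lm_l)^2\Big].
$$

Since $2\zeta^4<1$, we have $I\ge-\frac{14}{25}m_1^2$. For $|m_1|\le1/2$, equality holds for the density $(1+2m_1\cos\varphi)/\pi$ in the first cavity and $(1+2\zeta m_1\cos\varphi)/\pi$ in the others. It follows that

$$
\inf I\le-\tfrac{14}{25}\cdot\tfrac14,\qquad \inf\big[I+2(|m_1|-\gamma)_+\big]\ge-\tfrac{14}{25}\gamma^2 .
$$

Varadhan's lemma gives the probability bound with any $\kappa<\frac{14}{25}(\frac14-\gamma^2)$, for suitable $p',p$. By symmetry, the field $h$ then raises the free energy by at least $\gamma|h|-o(1)$. Convexity in $h$ gives the jump. ∎

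As $m_1=1-2G/N$, the Gaussian parabola of [3] has been turned upside down on precisely its own interval $N/4\le G\le3N/4$. The instability is of the type familiar from large-$N$ deconfinement [14].

We now turn to Theorem 2. The first term in the expansion of $D$ that is not linear in the conductances of $U$ is

$$
\tfrac12\eta^4\,\mathrm{Tr}(\tilde AB\tilde AB)\,\mathrm{Tr}(\tilde A'B'\tilde A'B'). \tag{8}
$$

We call $\mathrm{Tr}(\tilde AB\tilde AB)$ a *noise term*. For two leads of $N$ channels and $A=B=\sigma$ it equals $2N-16P$, where $P=\sum_iT_i(1-T_i)$ is the shot noise. To obtain both signs in (8) we need an auxiliary cavity whose noise term is negative. The densities in [3] give $P\le N/8$ at large $N$ for every conductance bias, so this two-lead noise term is never negative. Four leads suffice.

Take four equal leads with $n$ channels in all, and put

$$
Z_1=\mathrm{diag}(1,1,-1,-1),\qquad Z_2=\mathrm{diag}(1,-1,1,-1),\qquad Z_3=Z_1Z_2 .
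$$

Let $\langle\cdot\rangle_\epsilon$ be the average over $U\in U(n)$ with weight $e^{\Phi_\epsilon}$, where

$$
\Phi_\epsilon=\epsilon n\,\mathrm{Tr}(\tilde Z_1Z_1+\tilde Z_2Z_2),\qquad \tilde Z_i=U^\dagger Z_iU .
$$

This bias is linear in the conductances.

**Lemma 2.** *Let $0\le\epsilon\le10^{-3}$.*

*(i) If a real function $f$ is invariant under $U\to e^{i\theta}U$ and has Lipschitz constant $K$, then $0\le\ln\langle e^f\rangle_\epsilon-\langle f\rangle_\epsilon\le2K^2/n$.*

*(ii) The mean normalized trace of each word in the $\tilde Z_i,Z_i$ converges as $n\to\infty$, and so does $n^{-2}\ln\int e^{\Phi_\epsilon}dU$. For rational $\epsilon$ the limits are computable.*

*(iii) As $\epsilon\to0$,*

$$
\mu(\epsilon):=\lim_{n\to\infty}\frac1n\big\langle\mathrm{Tr}(\tilde Z_3Z_3\tilde Z_3Z_3)\big\rangle_\epsilon=-2\epsilon^4+O(\epsilon^5).
$$

*Proof.* The Ricci curvature of $SU(n)$ is $n/2$, and the Hessian of $\Phi_\epsilon$ is bounded by $8\epsilon n\le n/4$. The Bakry–Émery criterion and Herbst's bound [15] give (i).

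For (ii) we follow the method of [8]. Conjugation by $U$ replaces $\tilde Z_i,Z_i$ by $a_i=Z_i$ and $b_i=UZ_iU^\dagger$. Regard words as elements of the free product of the groups $\{1,a_1,a_2,a_3\}$ and $\{1,b_1,b_2,b_3\}$. Each word is conjugate to $1$, to a single letter, or to an *alternating word* $a_{i_1}b_{j_1}\cdots a_{i_\ell}b_{j_\ell}$.

Let $\tau$ be any limit point of the mean normalized traces. It is real, by the symmetry $U\to\bar U$, and it vanishes on single letters. By (i), products of traces factorize in the limit. For an alternating word $\omega$ of length $2\ell$, integrate its $(u,v)$ entry by parts along $\delta b_i=[e_{uv},b_i]$, where $e_{uv}$ is a matrix unit. Summing over $u,v$ gives

$$
\tau(\omega)=-\sum_{j=1}^{2\ell-1}(-1)^j\tau(\omega_{\le j})\tau(\omega_{>j})
+\epsilon\sum_{i=1,2}\big[\tau(\omega b_ia_i)-\tau(\omega a_ib_i)\big]. \tag{9}
$$

Here $\omega_{\le j}$ consists of the first $j$ letters and $\omega_{>j}$ of the rest.

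After cyclic reduction of its words and truncation to $[-1,1]$, the right side defines a map on $[-1,1]$-valued functions of alternating words. In the norm $\sup_\omega20^{-\ell}|\tau(\omega)|$, its Lipschitz constant is at most $4/19+80\epsilon<1/2$. So $\tau$ is unique, and iteration computes it. The free energy converges to $2\int_0^\epsilon\tau_{\epsilon'}(a_1b_1)\,d\epsilon'$. Its integrand is bounded, computable and, by convexity, monotone. This proves (ii).

For (iii), denote an alternating word by its string of indices and its $\tau$-value by brackets. Induction on length in (9) shows that $\tau(\omega)=O(\epsilon)$ for every $\omega\ne1$. A second use of (9) gives $[11]=[22]=\epsilon+O(\epsilon^2)$, while all other alternating words have value $O(\epsilon^2)$. Using the symmetry $1\leftrightarrow2$, we then find

$$
\begin{aligned}
{[33]}&=2\epsilon([22]-[3311])=2\epsilon^2+O(\epsilon^3),\\
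[3333]&=-[33]^2+2\epsilon([2332]-[333311]),\\
[2332]&=\epsilon([33]+[3333]-[233211]-[233222])+O(\epsilon^4),\\
[333311]&=\epsilon([3333]+[133313]-[33331111]-[33331122])+O(\epsilon^4).
\end{aligned}
$$

The second line implies $[3333]=O(\epsilon^3)$, which is used in the fourth. For the five remaining words, the cyclic reductions needed in (9) are:

| $\omega$ | $\omega b_1a_1$ | $\omega b_2a_2$ |
|---|---|---|
| 233211 | 2332 | 22 |
| 233222 | 333223 | 2332 |
| 133313 | 3311 | 333311 |
| 33331111 | 333311 | 13331113 |
| 33331122 | 23331123 | 333311 |

For these five words, every product in (9) is $O(\epsilon^3)$. For even $j$, one factor is an alternating word of length at least four. For odd $j$, one factor is conjugate to a single letter, to $13$, or to $2333$. The terms $\epsilon\tau(\omega a_ib_i)$ are also $O(\epsilon^3)$.

Hence $[233211]=\epsilon^2+O(\epsilon^3)$, and the other four are $O(\epsilon^3)$. This gives $[2332]=\epsilon^3+O(\epsilon^4)$ and $[333311]=O(\epsilon^4)$. Finally, $[3333]=-4\epsilon^4+2\epsilon^4+O(\epsilon^5)$. ∎

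Fix once and for all a rational $\epsilon\in(0,10^{-3}]$ with $\mu(\epsilon)<0$. We say that one model *approximates* another within $\delta$ if their free energies are related as in (2). Errors and additive constants add along a chain of approximations.

**Lemma 3.** *Let $\Phi/N$ be a real linear combination of conductances and $\nu$ noise terms. For every $\del>0$, the model with weight $e^\Phi$ is approximated within $\delta$ by a pure conductance model with at most $4\nu$ additional leads.*

*Proof.* It suffices to remove one noise term. Write $\Phi=\Phi_0+sN\,\mathrm{Tr}(\tilde AB\tilde AB)$ with $s\ne0$. Attach a second group of four leads with $MN$ channels each, so that $n_2=4MN$, and give it the bias $\Phi_\epsilon$.

If $s<0$, take $A'=B'=Z_3$ and $\mu=\mu(\epsilon)$. If $s>0$, take $A'=B'=1$ and $\mu=1$. Define $\eta>0$ by $\eta^4=s/(2M\mu)$, and take $M$ large enough that $\eta\le1/4$.

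By (6) and Lemma 2(i), uniformly in $U$,

$$
0\le\ln\langle e^{D(U,\cdot)}\rangle_\epsilon-\langle D(U,\cdot)\rangle_\epsilon\le32\eta^2n_1^2 .
$$

Next expand

$$
D=\sum_{j\ge1}\frac{(-\eta)^j}{j}\mathrm{Tr}(\mathcal A+\mathcal B)^j .
$$

The terms with $j\ge5$ contribute at most $64\eta^5n_1n_2=128\eta(s/\mu)n_1N$ in absolute value. Among words of length at most four, $\mathcal{ABAB}$ and $\mathcal{BABA}$ give (8). Every other such word is a cyclic shift of some $\mathcal A^u\mathcal B^v$, whose trace is

$$
\mathrm{Tr}(\tilde A^uB^v)\,\mathrm{Tr}(\tilde A'^vB'^u).
$$

The first factor equals $\sum_{ab}A_a^uB_b^vG_{ab}$. The mean of the second factor, divided by $n_2$, converges by Lemma 2(ii). Thus there is a linear combination of conductances $\mathcal G_1$, with coefficients independent of $N$, such that

$$
\ln\langle e^{D(U,\cdot)}\rangle_\epsilon
=N\mathcal G_1(U)+sN\,\mathrm{Tr}(\tilde AB\tilde AB)+O(\eta)N^2+o(N^2). \tag{10}
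$$

This is uniform in $U$, and the constant in $O(\eta)$ is explicit and independent of $M$.

Extend $\Phi_0$, $\mathcal G_1$ and $\Phi_\epsilon$ to the enlarged cavity by extending their coefficients and lead matrices by zero. Give that cavity the action

$$
\Phi_0-N\mathcal G_1+\Phi_\epsilon-pNE .
$$

It has $\nu-1$ noise terms. Choose $M$ large and then $p$ large. Lemma 1 and (10) show that it approximates $\Phi$ as accurately as desired. The additive constant is $C_p$ plus $(4M)^2$ times the free energy in Lemma 2(ii). ∎

All these choices are effective, since the error bounds are explicit and the limits are computable. Moreover, $F_N(w,c)$ changes by at most $(\sum_aw_a)\max|c_{ab}-c'_{ab}|$ when $c$ is replaced by $c'$. The final coefficients may therefore be rounded to rationals.

*Proof of Theorem 2.* Define the *plaquettes*

$$
\mathrm{Re}\,\mathrm{Tr}(S_{ab}S_{a'b}^\dagger S_{a'b'}S_{ab'}^\dagger). \tag{11}
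$$

They are symmetric under $a\leftrightarrow a'$ and, separately, under $b\leftrightarrow b'$. Their sum with weights $A_aA_{a'}B_bB_{b'}$ is a noise term. By polarization, each plaquette is a linear combination of noise terms. By Lemma 3 it is enough to approximate $V$ using plaquettes and conductances, with a number of leads that depends only on the words. We do this in two steps.

First consider a $q\times q$ array of independent Haar matrices $u_{ab}\in U(N)$, with plaquettes defined as in (11). Plaquettes are invariant under $u_{ab}\to g_au_{ab}g_b'$ for unitary $g_a,g_b'$. We may therefore set the entries in row $0$ and column $0$ equal to $1$. The other entries remain independent and Haar distributed. Put $U_i=u_{ii}$ for $1\le i\le m$, and call these cells, together with row $0$ and column $0$, *filled*.

We fill a new cell by requiring that the product around a plaquette be $1$, its other three cells being already filled. Plaquettes through row $0$ copy a value along a row, and those through column $0$ copy it along a column. With the help of an unused row, any value can be copied to any empty cell.

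Copying values $H_1,H_2,H_3$ into three corners of an unused $2\times2$ subarray puts $H_1H_2^\dagger H_3$ in the fourth corner. Since $1$ is available, this produces inverses and products. For some $q$ depending only on the words, each $W_j$ thus occupies a cell. The real trace of a cell is itself a plaquette, through row $0$ and column $0$. Let $\hat V$ be $V$ with each word replaced by its cell.

Now let all cells fluctuate, and let $h_1,\dots,h_K$ be the plaquette products used in the construction. Each contains a new cell exactly once. They are therefore independent Haar matrices, independent of the $U_i$. Also,

$$
N|\hat V-V|\le LN^{3/2}y,\qquad y^2=\sum_j\|h_j-1\|^2,
$$

with a computable $L$. The action $N\hat V-\lambda Ny^2$ consists of plaquettes and a constant. By (3), it lies between

$$
NV-(1\pm\theta)\lambda Ny^2\mp\frac{L^2N^2}{4\theta\lambda}.
$$

The integrals over the $h_j$ now factorize. They are given by the Gross–Witten formula [16]

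$$
\lim_{N\to\infty}\frac1{N^2}\ln\int e^{-\lambda N\|h-1\|^2}dh=-\frac12\ln(2\lambda)-\frac34\qquad(\lambda\ge\tfrac12). \tag{12}
$$

Choosing $\theta$ small and then $\lambda$ large, we see that the array model approximates $V$.

Second, let $\Phi(u)$ be any plaquette action on the array. Take a cavity with $2q$ leads of $N$ channels. Let $X$ be the transmission block between its two halves, which is uniform on the ball $\|X\|_{\rm op}\le1$. Write its $N\times N$ blocks as $X_{ab}=u_{ab}\sqrt{T_{ab}}$. For square complex matrices,

$$
dX_{ab}=\frac{\pi^{N(N+1)/2}}{\prod_{j<N}j!}\,du_{ab}\,dT_{ab},
$$

where $dT_{ab}$ is Lebesgue measure on positive matrices. Put $\rho=1/(2q)$ and use the action

$$
\Phi(X/\rho)-\lambda Ny^2,\qquad y^2=\sum_{ab}\|T_{ab}-\rho^2\|^2 .
$$

It consists of plaquettes, conductances and a constant. Since $\|\sqrt{T_{ab}}-\rho\|\le\|T_{ab}-\rho^2\|/\rho$, on the ball we have $|\Phi(X/\rho)-\Phi(u)|\le LN^{3/2}y$, with $L$ independent of $\lambda$. Apply (3) again.

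For an upper bound, integrate over all Hermitian $T_{ab}$. For a lower bound, restrict to $\|T_{ab}-\rho^2\|_{\rm op}\le\rho^2$, a region inside the ball for every $u$. The operator norm of a Hermitian matrix with weight $e^{-\lambda N\mathrm{Tr}H^2}$ tends in probability to $\sqrt{2/\lambda}$ [15]. For large $\lambda$, the restriction therefore costs a factor tending to $1$.

By (7) and Stirling's formula, the Gaussian integrals and normalizations contribute $C_0-\frac12q^2\ln[(1\pm\theta)\lambda]$ to the limiting free energy, with an explicit $C_0$. What remains is $\int e^{\Phi(u)}du$. Taking $\theta$ small and then $\lambda$ large completes the approximation. Every choice in both steps is effective. ∎

For Theorem 3 we need one fixed list of words that is hard to optimize. Exact membership problems of fixed size were shown to be undecidable in [17], whereas we need a statement about approximation. We use the familiar device of storing a program in the digits of a parameter [18].

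**Lemma 4.** *Let the $W_j$ be all words of length at most six in sixteen unitaries and their inverses. Put $h(v)=\sup_N\max_UV/N$. No algorithm computes $h(v)$ to arbitrary prescribed accuracy from rational $v$.*

*Proof.* We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ [9]. From a Turing machine one can compute a synchronous game with a perfect finite-dimensional strategy if the machine halts, and with synchronous quantum value at most $1/2$ otherwise. A strategy consists of projective measurements $(P^x_a)_a$, and its answer probabilities are the normalized traces of $P^x_aP^y_b$.

Write $P^x_a=(1+u_{xa})/2$. Impose $u_{xa}^2=1$, $\sum_aP^x_a=1$, and $P^x_aP^y_b=0$ for losing answers to question pairs of positive probability. This gives finitely many integer polynomials $f_j$ in unitaries $u_0,\dots,u_{Q-1}$. If the machine halts, they have a common matrix zero. Otherwise they have none in any tracial ultraproduct of matrix algebras, since projective measurements lift to projective measurements. We write $\tau$ for the normalized trace. A nonzero corner of such an ultraproduct is again such an ultraproduct.

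To reduce to three unitaries, put $u_i=g_1^{-i}g_2g_1^i$ and impose

$$
g_3^2=1,\qquad[g_3,u_i]=0,\qquad(1+g_3)f_j(u)=0,\qquad\mathrm{Re}\,\tau(g_3)=2/Q-1. \tag{13}
$$

A solution gives a zero of the $f_j$ in the corner $(1+g_3)/2$. Conversely, from a matrix zero take $g_1$ to be the cyclic block shift, $g_2=\mathrm{diag}(u_0,\dots,u_{Q-1})$ and $g_3=\mathrm{diag}(1,-1,\dots,-1)$.

Summing Hermitian squares turns the operator relations in (13) into one equation $\sum_l\pm\mathrm{Re}\,\tau(\omega_l)=0$. The $\omega_l$ are words in the $g_i$, with repetitions allowed.

Encode this equation with nine symbols, numbered $d=0,\dots,8$: the six letters $g_i^{\pm1}$, two signs, and a start symbol. Let $\gamma_d$ be the corresponding letter, or $1$ for the last three symbols. The program $d_0\dots d_{\ell-1}$ begins with the start symbol. For each $l$ it then builds $\omega_l$ by left multiplications, records its sign, and undoes the multiplications. The running products $y_t=\gamma_{d_{t-1}}\cdots\gamma_{d_0}$ satisfy $y_0=y_\ell=1$.

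Extend the program periodically and set

$$
z_t=\sum_{j\ge0}2d_{t+j}\,18^{-j-1}\in[0,1).
$$

These numbers are rational and satisfy $18z_t=2d_t+z_{t+1}$. They are distinct for $0\le t<\ell$, because the start symbol occurs only once.

Introduce unitaries $g_1,g_2,g_3,R,Y$, an operator $0\le z\le1$, projections $e_0,\dots,e_8$ summing to $1$, and a projection $\Pi$. Write $e_\pm$ for the projections of the two signs. Impose

$$
\begin{gathered}
{[z,e_d]}=[z,g_i]=[R,g_i]=0,\qquad z\Pi=z_0\Pi,\qquad Y\Pi=\Pi,\\
18z=\sum_d2d\,e_d+R^\dagger zR,\qquad R^\dagger YR=\sum_de_d\gamma_dY,\\
\tau(\Pi)=1/\ell,\qquad\mathrm{Re}\,\tau(g_3)=2/Q-1,\qquad\mathrm{Re}\,\tau\big((e_+-e_-)Y\big)=0.
\end{gathered} \tag{14}
$$

A matrix solution of (13) gives one of (14). Take $\ell$ copies, let $R$ shift them cyclically, and put $z=\mathrm{diag}(z_t)$ and $Y=\mathrm{diag}(y_t)$. Let $e_d$ select the copies with $d_t=d$, and let $\Pi$ select copy $0$.

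Conversely, suppose (14) holds in an ultraproduct, and let $\Pi_t$ be the spectral projection of $z$ at $z_t$. On $e_d\Pi_t$, the operator $R^\dagger zR$ equals $18z_t-2d$. This lies in $[0,1]$ only for $d=d_t$. Hence $\Pi_t\le e_{d_t}$ and $R\Pi_tR^\dagger\le\Pi_{t+1}$. Taking traces around the cycle gives $R\Pi_tR^\dagger=\Pi_{t+1}$.

Since $\Pi\le\Pi_0$ and $\tau(\Pi)=1/\ell$, we get $\Pi=\Pi_0$ and $\sum_t\Pi_t=1$. The $g_i$ commute with $R$ and with each $\Pi_t$. Induction gives $Y\Pi_t=y_t\Pi_t$, and therefore

$$
\tau\big((e_+-e_-)Y\big)=\ell^{-1}\sum_l\pm\tau(\omega_l).
$$

Thus (13) holds.

Write $z=(2+u+u^\dagger)/4$ and express each projection through a unitary of square $1$. There are then sixteen unitary unknowns, and all operator relations have degree at most three. Taking traces of their Hermitian squares turns (14) into a rational affine system $\Lambda\xi=b$ for the vector $\xi_j=\mathrm{Re}\,\tau(W_j)$.

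Let $\mathcal K$ be the closure of the set of vectors $\xi$ arising from matrices. It is compact, it is convex by direct sums, and its support function is $h$. Each of its points is realized in an ultraproduct. So the machine halts exactly when $b\in\Lambda\mathcal K$.

By separation, it fails to halt exactly when $h(\Lambda^{\mathsf T}\alpha)<\alpha\cdot b$ for some rational $\alpha$. If $h$ were computable, a search over $\alpha$ and accuracies would certify non-halting. This would decide the halting problem. ∎

*Proof of Theorem 3.* Let $k_0$ be the number given by Theorem 2 for the words of Lemma 4. Direct sums, padded with identity blocks, show that $\max_UV/N\to h(v)$. Let $NV$ be $L$-regular, and let $p\ge1$ be an integer. Apply (3) to $pNV$ around a maximizer, with $\theta=1$ and $\lambda=p^2$, and use (12). This yields

$$
p\,h(v)-\frac{L^2}4-8\ln(2p^2)-12\le\limsup_NF_N(pV)\le p\,h(v).
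$$

By Theorem 2, an algorithm giving $\limsup_NF_N(w,c)$ with bounded error would give the middle quantity with bounded error. Large $p$ would then determine $h(v)$ to any accuracy, contradicting Lemma 4.

Finally, let $Nx_{\min}$ be the lower end of the range of $\mathcal G$, again given by a linear program. Dividing the range of $\mathcal G/N$ into unit intervals gives

$$
0\le\limsup_NF_N(w,c)-\max_x\,[x-\Psi(x)]\le1,
$$

where $x$ runs over the integers in $[x_{\min}-1,x_{\max})$. An algorithm for $\Psi$ is therefore excluded as well. ∎

To summarize, conductances alone generate the free energies of all unitary multi-matrix models with real coefficients, although their extreme values are given by a linear program. The construction uses the determinant interaction (5) and a four-lead cavity with a negative noise term. It rules out an effective general formula extending the two-lead solution of [3].

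Our proofs concern $\beta=2$. The number $k_0$ is large, and the widths are part of the input in Theorem 3. We have not shown that the sequences in (1) converge. By Theorem 2, convergence of $F_N(w,c)$ for all cavities would imply convergence of $F_N(V)$ for every real-coefficient $V$. The smallest numbers of leads for which Theorems 1 and 3 hold remain to be found.

---

[1] M. Büttiker, Phys. Rev. Lett. **57**, 1761 (1986).

[2] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[3] P. Vivo, S. N. Majumdar and O. Bohigas, Phys. Rev. Lett. **101**, 216809 (2008); Phys. Rev. B **81**, 104202 (2010).

[4] F. D. Cunden, P. Facchi and P. Vivo, arXiv:1502.06640.

[5] S. N. Majumdar and G. Schehr, J. Stat. Mech. P01012 (2014).

[6] S. A. van Langen and M. Büttiker, Phys. Rev. B **56**, R1680 (1997).

[7] A. Matytsin, Nucl. Phys. B **411**, 805 (1994); A. Guionnet and O. Zeitouni, J. Funct. Anal. **188**, 461 (2002).

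[8] B. Collins, A. Guionnet and E. Maurel-Segala, Adv. Math. **222**, 172 (2009).

[9] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, arXiv:2001.04383. The form used here follows directly from Theorem 1.1 of L. Bowen, M. Chapman and T. Vidick, arXiv:2501.00173.

[10] I. Goldbring and B. Hart, arXiv:2006.05629.

[11] V. A. Kazakov and A. A. Migdal, Nucl. Phys. B **397**, 214 (1993).

[12] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, 1963).

[13] F. Hiai and D. Petz, Acta Sci. Math. (Szeged) **72**, 581 (2006).

[14] B. Sundborg, Nucl. Phys. B **573**, 349 (2000); O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas and M. Van Raamsdonk, Adv. Theor. Math. Phys. **8**, 603 (2004).

[15] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Chap. 2 and Sec. 4.4.

[16] D. J. Gross and E. Witten, Phys. Rev. D **21**, 446 (1980); K. Johansson, Math. Res. Lett. **5**, 63 (1998).

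[17] H. Fu, C. A. Miller and W. Slofstra, arXiv:2101.11087.

[18] C. Moore, Phys. Rev. Lett. **64**, 2354 (1990); T. S. Cubitt, D. Pérez-García and M. M. Wolf, Nature **528**, 207 (2015).
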